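# A SHORT PROOF OF THE TENSOR POWER THEOREM FOR INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pemantle, Propp, and Ullman studied integer covering programs with nonnegative coefficients, positive costs, and positive right-hand sides. They proved that if some optimal fractional solution satisfies an entropy-like condition, then the $n$th root of the value of the $n$th tensor power tends to the fractional optimum. This note gives a short deterministic proof under the same hypotheses, using the product rule for $a\ln a$, an inequality in one variable, and a greedy construction. The proof also shows that, for a fixed program satisfying these hypotheses, the value of the $n$th power is within a factor $O(n^2)$ of the $n$th power of the fractional optimum.

**Key words.** integer program, tensor product, covering, greedy algorithm

**AMS subject classifications.** 90C10; secondary, 05C65

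## 1. Definitions and notations

Let $A=(a_{ij})$ be an $m$-by-$d$ matrix of nonnegative real numbers with no zero row, and let $b\in\mathbb R^m$ and $c\in\mathbb R^d$ have strictly positive entries. The *program* $P=(A,b,c)$ is the problem

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax\ge b,\quad x\ge 0,\quad x \text{ integral}.$$

We call $c^Tx$ the *cost* of $x$ and write $v(P)$ for the least cost of a feasible vector. Allowing $x$ to have real entries gives the *LP-relaxation* of $P$, whose least cost is written $v^*(P)$. Thus $0<v^*(P)\le v(P)$.

The tensor product $A\otimes A'$ of two matrices has the entry $a_{ij}a'_{kl}$ in row $(i,k)$ and column $(j,l)$. Vectors are multiplied as matrices with one column. The $n$th *tensor power* of $P$ is the program $P^{\otimes n}=(A^{\otimes n},b^{\otimes n},c^{\otimes n})$. We write $\mathbf 1$ for a vector of ones and $\mathbf e_j$ for the $j$th unit vector, and we put $0^0=1$ and $0\ln 0=0$.

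The following is the main theorem of Pemantle, Propp, and Ullman [7].

**THEOREM 1.** *Let $P=(A,b,c)$ be a program as above. Assume that its LP-relaxation has an optimal solution $\alpha$ satisfying*

$$\prod_j\left(\frac{a_{ij}}{b_i}\right)^{a_{ij}\alpha_j/v^*(P)}\le 1\qquad\text{for every } i. \tag{1}$$

*Then $\lim_{n\to\infty}v(P^{\otimes n})^{1/n}=v^*(P)$.*

We obtain it by taking $n$th roots in an explicit estimate.

**THEOREM 2.** *Let $P$ satisfy the hypotheses of Theorem 1, and choose $K\ge0$ so that every nonzero ratio $a_{ij}/b_i$ is at least $e^{-K}$. Then, for all $n\ge1$,*

$$v^*(P)^n\;\le\; v(P^{\otimes n})\;\le\; 2\,(1+nK)\,(2+n\ln m)\,v^*(P)^n. \tag{2}$$

Section 2 reviews earlier work, shows that condition (1) passes to tensor products, and proves the lower bound in (2). Section 3 proves the upper bound. The only theorem quoted without proof is linear programming duality, which is needed just for the lower bound.

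## 2. Background and preliminary results

When $A$ is the incidence matrix of a hypergraph and $b$ and $c$ consist of ones, $v(P)$ and $v^*(P)$ are the covering number and the fractional covering number. In that case Theorem 1 is due to McEliece and Posner [6], and Lovász [5] gave a greedy proof.

The only earlier proof of the whole of Theorem 1 known to us is the one in [7, §3]. It samples variables using an optimal strategy in a matrix game and sorts the constraint–variable pairs into types. It then rounds a suitable type to integer frequencies, estimates its probability by Stirling's formula, and applies a large deviation lemma. General costs need a further argument. A second, greedy proof in [7, §4] gives a bound like (2) with a factor $O(n)$, but only when $a_{ij}\le b_i$ for all $i$ and $j$.

We show that a greedy argument suffices in general. Its rounding step, Lemma 6, is known up to the constant. Greedy bounds of this kind go back to Johnson [3], Lovász [5], Chvátal [1], and Dobson [2]. Kolliopoulos and Young [4, §1 and Lemma 1] record both the device of lowering $a_{ij}$ to $\min(a_{ij},b_i)$ and a folklore probabilistic version of the bound. We prove Lemma 6 in full, using an exponential potential of the kind employed by Raghavan [8] and Young [9]. What we believe to be new is the reduction of Theorem 1 to that lemma, by way of Proposition 4(i) and Lemma 5.

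Dividing the $i$th constraint of $P$ by $b_i$ only rescales the constraints of each power of $P$, so it changes no feasible set. **From now on we therefore take $b=\mathbf 1$.** On taking logarithms, (1) says of the rescaled coefficients that $\sum_j\alpha_ja_{ij}\ln a_{ij}\le0$ for every $i$. The vector $\alpha$ of Theorem 1 thus has the following property.

**DEFINITION 3.** A real vector $\alpha\ge0$ is *admissible* for $A$ if

$$\sum_j\alpha_ja_{ij}\ge1\qquad\text{and}\qquad\sum_j\alpha_ja_{ij}\ln a_{ij}\le0\qquad\text{for every } i. \tag{3}$$

**PROPOSITION 4.**

(i) *If $\alpha$ is admissible for $A$ and $\alpha'$ is admissible for $A'$, then $\alpha\otimes\alpha'$ is admissible for $A\otimes A'$.*

(ii) *Every program $P$ satisfies $v(P^{\otimes n})\ge v^*(P)^n$ for all $n\ge 1$.*

*Proof.* (i) Fix a row $(i,k)$ of $A\otimes A'$. Let $s\ge1$ and $h\le0$ be the two sums in (3) for row $i$ of $A$, and let $s'\ge1$ and $h'\le0$ be those for row $k$ of $A'$. For all $a,a'\ge0$,

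$$aa'\ln(aa')=(a\ln a)\,a'+a\,(a'\ln a').$$

Hence the two sums for row $(i,k)$ are $ss'\ge1$ and $hs'+sh'\le0$.

(ii) We argue as in [7, Proposition 4]. By linear programming duality, there is a real vector $y\ge0$ with $A^Ty\le c$ and $y^T\mathbf 1=v^*(P)$. Put $Y=y^{\otimes n}$. All entries being nonnegative, we have $(A^{\otimes n})^TY=(A^Ty)^{\otimes n}\le c^{\otimes n}$. So every $x$ feasible for $P^{\otimes n}$ satisfies

$$(c^{\otimes n})^Tx\;\ge\; Y^TA^{\otimes n}x\;\ge\; Y^T\mathbf 1\;=\;v^*(P)^n.\qquad\square$$

*Example.* It is asked in [7, §1] whether (1) is sharp in general, in the sense of being necessary as well as sufficient. The following example, which is not used later, shows that it is not necessary. Take

$$A=\begin{pmatrix}2&0\\0&\frac12\end{pmatrix},\qquad b=c=\mathbf 1 .$$

The only optimal fractional solution is $(\frac12,2)$. It has cost $\frac52$ and violates (1) in the first row. Rounding up the $2^n$ entries of its $n$th tensor power gives $v(P^{\otimes n})\le(\frac52)^n+2^n$. Together with Proposition 4(ii), this shows that $v(P^{\otimes n})^{1/n}\to\frac52=v^*(P)$.

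## 3. Proof of Theorems 1 and 2

The obstacle is that $A^{\otimes n}$ may have exponentially large entries. A fractional solution can exploit such an entry, whereas for an integer solution it is worth no more than an entry equal to $1$. The first lemma says that an admissible vector loses little when all entries above $1$ are lowered to $1$.

**LEMMA 5.** *Let $\alpha$ be admissible for $A$, and suppose that every nonzero entry of $A$ is at least $e^{-K}$, where $K\ge0$. Then $z=(1+K)\alpha$ satisfies*

$$\sum_j z_j\min(a_{ij},1)\ge1\qquad\text{for every } i. \tag{4}$$

*Proof.* Every entry $a$ of $A$ satisfies

$$a-a\ln a\;\le\;(1+K)\min(a,1).$$

Indeed, if $a=0$, both sides vanish. If $0<a\le1$, the inequality follows from $-\ln a\le K$. If $a>1$, the left side is at most $1$, because $\ln(1/a)\le 1/a-1$. Therefore, by (3),

$$\sum_j z_j\min(a_{ij},1)\;\ge\;\sum_j\alpha_ja_{ij}-\sum_j\alpha_ja_{ij}\ln a_{ij}\;\ge\;1.\qquad\square$$

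The second lemma passes from a solution of (4) to an integer solution.

**LEMMA 6.** *Let $P=(A,\mathbf 1,c)$ be a program with $m$ constraints. If a real vector $z\ge0$ satisfies (4), then $v(P)\le2(2+\ln m)\,c^Tz$.*

*Proof.* Put $W=2c^Tz$, which is positive since $z\ne0$, and define

$$f(x)=\sum_{i=1}^m2^{-(Ax)_i}.$$

The function $1-2^{-a}$ is increasing and concave, with values $0$ at $a=0$ and $\frac12$ at $a=1$. Hence $1-2^{-a}\ge\frac12\min(a,1)$ for $a\ge0$. By (4), for every $x$,

$$\sum_jz_j\bigl(f(x)-f(x+\mathbf e_j)\bigr)=\sum_i2^{-(Ax)_i}\sum_jz_j\bigl(1-2^{-a_{ij}}\bigr)\;\ge\;\frac{f(x)}2=\sum_jz_j\,\frac{c_jf(x)}{W}.$$

Comparing the first and last sums, we find an index $j$ with $f(x)-f(x+\mathbf e_j)\ge c_jf(x)/W$. For this index,

$$0<f(x+\mathbf e_j)\le\Bigl(1-\frac{c_j}W\Bigr)f(x)\le e^{-c_j/W}f(x), \tag{5}$$

and in particular $c_j<W$.

Start at $x=0$, where $f(x)=m$. As long as $x$ is infeasible, replace it by $x+\mathbf e_j$ for an index $j$ satisfying (5). Then $f(x)\le me^{-c^Tx/W}$ at every stage. An infeasible $x$ has $(Ax)_i<1$ for some $i$, so $f(x)>\frac12$, and therefore

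$$c^Tx<W\ln(2m).$$

Each step raises the cost by at least $\min_jc_j>0$, so the process stops at a feasible integer vector. The last step adds less than $W$ to the cost. Thus $v(P)<W\ln(2m)+W<W(2+\ln m)$. $\square$

*Proof of Theorems 1 and 2.* The lower bound in (2) is Proposition 4(ii). For the upper bound, the vector $\alpha^{\otimes n}$ has cost $(c^T\alpha)^n=v^*(P)^n$, and by Proposition 4(i) it is admissible for $A^{\otimes n}$. This matrix has $m^n$ rows, and its nonzero entries are at least $e^{-nK}$. By Lemma 5, we may apply Lemma 6 to $P^{\otimes n}$ with $z=(1+nK)\alpha^{\otimes n}$. This gives

$$v(P^{\otimes n})\le2\,(2+n\ln m)\,(1+nK)\,v^*(P)^n,$$

which proves Theorem 2. Taking $n$th roots in (2) and letting $n\to\infty$ proves Theorem 1. $\square$
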